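\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\MC}{\mathsf{MC}}

\title{Exactly Shapley Fair Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion auction sells items over a social network, and it must motivate buyers both to bid truthfully and to invite their neighbors. Gu, Ge, Zhang and Zhao call such an auction \emph{$\epsilon$-Shapley fair} if every truthful buyer's expected utility is at most her Shapley contribution to the social welfare and at least $\epsilon$ times that contribution. Under incentive compatibility and individual rationality, they obtained $\epsilon=\frac1{k+1}$ for $k$ homogeneous items with non-increasing marginal values, and $\epsilon=\frac1n$ for combinatorial auctions with $n$ buyers.

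We obtain $\epsilon=1$ in both settings with the \emph{Sampling Diffusion Auction} (SDA), which is incentive compatible and individually rational for every outcome of its randomness. Like the earlier auctions, SDA may run a deficit. We prove that, with at least two buyers and unbounded values, every incentive compatible Shapley fair auction has an expected deficit on some instance. This answers an open question of Gu et al. If an expected deficit is forbidden only when all nonzero values lie in a known range $[1,H]$, then the best ratio is exactly $1/(1+(D-1)(1+\ln H))$. For homogeneous items, the range refers to marginal values and $D\le n$ is a known bound on the depth of the network. For combinatorial auctions, it refers to bundle values and $D=n$.
\end{abstract}

\section{Introduction}

In a diffusion auction, a seller initially reaches only her own neighbors in a social network and relies on invitations to reach everyone else \citep{li2017,li2022}. An invited buyer may compete with the buyer who invited her. A mechanism therefore has to make inviting, as well as truthful bidding, a dominant strategy.

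Most known mechanisms do so by rewarding a few buyers on the paths to the winners. \citet{gu2024} argued that every buyer should be rewarded according to her contribution. They measure this contribution by the Shapley value of the game in which a coalition is worth the welfare it can generate through its own connections. A mechanism is $\epsilon$-Shapley fair ($\epsilon$-SF) if each truthful buyer expects between an $\epsilon$ fraction and the whole of her contribution. Their Permutation Diffusion Auction (PDA) is incentive compatible (IC), individually rational (IR) and $\frac1{k+1}$-SF for $k$ homogeneous items, and they give the ratio $\frac1n$ for its combinatorial extension. They left two questions open: whether the ratio of PDA is tight for $k\geq2$, and whether an IC and IR auction can be Shapley fair without a deficit.

PDA visits the agents in a random order and sells items along the way. It falls short of exact fairness because an item sold early is no longer available when a later buyer's marginal contribution is evaluated. We avoid this loss by using the order differently. Swapping a buyer with the seller does not change the distribution of a random order. Hence the Shapley contributions of all buyers are expected marginal contributions to \emph{one and the same} random coalition, namely the buyers who precede the seller. Running the VCG mechanism once on this coalition gives every buyer exactly her Shapley contribution in expectation. With the fairness ratio settled, we go on to determine what fairness costs the seller.

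\subsection{Our Contributions}
We work in the two settings of \citet{gu2024}: homogeneous items with non-increasing marginal values, and general combinatorial valuations. As in their work, fairness and revenue are measured in expectation.
\begin{enumerate}
\item We propose the Sampling Diffusion Auction (SDA), which is IC, IR and $1$-SF in both settings (Theorems~\ref{thm:ic} and~\ref{thm:sf}). It runs in polynomial time for homogeneous items. A new mechanism is needed for this, since the ratio $\frac1{k+1}$ of PDA is tight for every $k$ (Proposition~\ref{prop:pda}).
\item For nonzero values in a known range $[1,H]$ and for every $\epsilon$, we find the best revenue that an IC and $\epsilon$-SF auction can guarantee as a fraction of the optimal welfare (Theorem~\ref{thm:frontier}). The answer is exact for every depth bound $D\le n$ with homogeneous items, and for $D=n$ with combinatorial valuations.
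\item In these cases, a deficit can be avoided if and only if $\epsilon\le 1/(1+(D-1)(1+\ln H))$. With unbounded values and $n\ge2$, no IC and Shapley fair auction is non-deficit (Corollary~\ref{cor:nd}).
\end{enumerate}

\subsection{Related Work}

\noindent\textbf{Diffusion Auctions.}
\citet{li2017} introduced the model. They showed that VCG \citep{vickrey1961,clarke1971,groves1973} remains IC on networks but runs a deficit on a path, and they designed a single-item auction without a deficit. \citet{zhang2020} spread the rewards over more buyers, and \citet{liu2023} and \citet{fang2023} gave IC multi-unit auctions. Recently, \citet{zhang2026} used randomization to obtain approximate efficiency without a deficit for bounded values. None of these works aims at Shapley fairness. To our knowledge, the ratios of \citet{gu2024} were the best available.

\medskip\noindent\textbf{Shapley Value in Mechanism Design.}
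\citet{lindsay2018} and \citet{bosshard2021} study Shapley-based auction payments that are not IC. \citet{perez2001} implement the Shapley value in subgame perfect equilibrium under complete information. For cost sharing, \citet{dobzinski2017} combine VCG with the potential of \citet{hart1989}. SDA is related to this idea: it too writes all buyers' Shapley contributions as marginal contributions to a single objective, which here is the expected welfare of a random coalition. The distribution of that coalition comes from the classical formulas of \citet{shapley1953} and \citet{owen1972}.

\medskip\noindent\textbf{Randomized Pricing.}
The random price that earns a $1/(1+\ln H)$ fraction of any value in $[1,H]$ is known from robust monopoly pricing \citep{eren2010}. We use it as a reserve price. The additional difficulty here is to keep inviting a dominant strategy while giving no buyer more than her Shapley contribution. For homogeneous items we borrow from PDA the idea of pricing each buyer against her predecessors in a random order. Our upper bound applies the envelope argument of \citet{myerson1981} to the path network of \citet{li2017}.

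\section{Preliminaries}

We follow the model of \citet{gu2024}. A seller $s$ has a set $K$ of $k\ge1$ items. There is a set $N$ of $n$ buyers, and $V=N\cup\{s\}$. The seller's neighbors are $r_s\subseteq N$. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$, where $r_i$ is her set of neighbors and $v_i:2^K\to\mathbb R_{\ge0}$ is her valuation, with $v_i(\emptyset)=0$. In the \emph{combinatorial setting}, every such valuation is allowed. In the \emph{homogeneous setting}, $v_i(q)=m_{i,1}+\dots+m_{i,|q|}$ for \emph{marginal values} $m_{i,1}\ge\dots\ge m_{i,k}\ge0$.

Buyer $i$ reports $\theta_i'=(v_i',r_i')$ with $r_i'\subseteq r_i$. A report profile $\boldsymbol\theta'$ defines a directed graph of invitations, with arcs from $s$ to $r_s$ and from each $i$ to $r_i'$. For $S\subseteq N$, let $F(S)$ be the set of buyers reachable from $s$ by a path whose buyers all lie in $S$. The buyers in $F(N)$ are \emph{feasible}. We write $d_i$ for the distance from $s$ to a feasible buyer $i$. The \emph{depth} of the profile is the largest such distance, so it is at most $n$.

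An allocation $\pi$ gives disjoint bundles $\pi_i\subseteq K$ to the buyers and may leave items unsold. The maximum welfare that $S$ can achieve together with the seller is
\[
W(S)=\max\Big\{\sum_{i\in N}v_i'(\pi_i)\ :\ \pi_i=\emptyset\text{ for all }i\notin F(S)\Big\}.
\]
We suppress the dependence of $F$ and $W$ on $\boldsymbol\theta'$, and write $S-i$ and $S+i$ for $S\setminus\{i\}$ and $S\cup\{i\}$. Two facts follow directly from the definitions.
\begin{itemize}
\item[(F1)] $F(S)$ and $W(S)$ weakly increase when $S$ or any reported neighbor set is enlarged.
\item[(F2)] The report of $i$ has no effect on $F(S-i)$, on $W(S-i)$, or on whether $i\in F(S)$.
\end{itemize}

\begin{definition}
A deterministic \emph{diffusion auction mechanism} maps each report profile to an allocation $\pi$ and payments $p\in\mathbb R^N$. Infeasible buyers get no items and have zero payments, and their reports do not affect the outcome. A randomized mechanism is a distribution over deterministic ones.
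\end{definition}

The utility of buyer $i$ is $u_i(\theta_i,\boldsymbol\theta')=\E[v_i(\pi_i)-p_i]$, and the revenue is $\Rev(\boldsymbol\theta')=\E[\sum_ip_i]$. A mechanism is \emph{non-deficit} on a class of profiles if $\Rev\ge0$ throughout that class. Statements about welfare and revenue refer to truthful profiles.

\begin{definition}
A mechanism is \emph{incentive compatible (IC)} if $u_i(\theta_i,(\theta_i,\boldsymbol\theta'_{-i}))\ge u_i(\theta_i,(\theta'_i,\boldsymbol\theta'_{-i}))$ for all $i$, $\theta_i$, $\theta_i'$ and $\boldsymbol\theta'_{-i}$. It is \emph{individually rational (IR)} if the left-hand side is always non-negative. It is \emph{universally} IC and IR if it is a distribution over deterministic IC and IR mechanisms.
\end{definition}

A coalition $B\subseteq V$ is worth $W(B-s)$ if $s\in B$, and $0$ otherwise. For an order $o$ of $V$, let $\MC_i^o$ be the increase in worth when agent $i$ joins her predecessors. It is non-negative by (F1).

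\begin{definition}[\citealp{gu2024}]
The \emph{Shapley contribution} of $i\in V$ is $\phi_i=\E_o[\MC_i^o]$, where $o$ is uniformly random. For $\epsilon\in(0,1]$, a mechanism is \emph{$\epsilon$-Shapley fair ($\epsilon$-SF)} if
\[
\epsilon\,\phi_i(\boldsymbol\theta')\le u_i(\theta_i,\boldsymbol\theta')\le\phi_i(\boldsymbol\theta')
\]
for every buyer $i$, every type $\theta_i$ and every profile $\boldsymbol\theta'$ with $\theta_i'=\theta_i$. It is \emph{Shapley fair} if it is $\epsilon$-SF for some $\epsilon>0$.
\end{definition}

In every order the increases sum to $W(N)$, so
\begin{equation}\label{eq:sum}
\phi_s+\sum_{i\in N}\phi_i=W(N).
\end{equation}

\section{Sampling Diffusion Auction}

This section defines SDA and proves that it is IC, IR and $1$-SF. The mechanism and the proofs are the same in the homogeneous and the combinatorial setting.

\subsection{The Definition of SDA}

SDA draws a random order of all agents and admits the buyers who come before the seller. It then runs VCG on the network induced by the seller and the admitted buyers (Algorithm~\ref{alg:sda}).

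\begin{algorithm}[htb]
\caption{Sampling Diffusion Auction (SDA)}\label{alg:sda}
\textbf{Input}: $K,\boldsymbol\theta'$\qquad\textbf{Output}: $\pi,p$
\begin{algorithmic}[1]
\STATE Draw a uniformly random order of $V$, and let $S$ be the set of buyers before $s$.
\STATE Choose an allocation $\pi$ attaining $W(S)$, breaking ties by a fixed order of allocations.
\STATE Set $p_i\leftarrow W(S-i)-W(S)+v_i'(\pi_i)$ for $i\in F(S)$, and $p_i\leftarrow0$ for all other buyers.
\end{algorithmic}
\end{algorithm}

The outcome depends only on the reports of $F(S)\subseteq F(N)$, so SDA is a diffusion auction mechanism. It solves at most $n+1$ welfare maximization problems. For homogeneous items, each is solved by selecting the $k$ largest marginal values, so the running time is polynomial in $n$ and $k$.

Any given set of $j$ buyers is drawn with probability
\[
w_j=\frac{j!\,(n-j)!}{(n+1)!}=\int_0^1t^j(1-t)^{n-j}\,dt .
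\]
Thus the seller does not need to know $N$ or $n$. She can draw $t$ uniformly from $[0,1]$ and admit each buyer independently with probability $t$ when that buyer is first invited.

\begin{example}
One item is sold on the path $s,a,b$, where $a$ values it at $6$ and $b$ at $12$. Then $\phi_s=\phi_a=5$ and $\phi_b=2$. With probability $\frac16$, SDA draws $S=\{a\}$ and $a$ gets the item for free. With probability $\frac13$, it draws $S=\{a,b\}$, so $b$ buys the item for $6$ and $a$ is paid $12$. Otherwise nothing happens. The expected utilities are $\frac66+\frac{12}3=5$ for $a$ and $\frac63=2$ for $b$. In PDA, the expected utility of $b$ is $1$.
\end{example}

\subsection{IC and IR Analysis}

Once $S$ is fixed, the usual argument for VCG on a network \citep{li2017} applies.

\begin{theorem}\label{thm:ic}
SDA is universally IC and IR.
\end{theorem}

\begin{proof}
Fix $S$, a buyer $i$ and the reports of the others. Let $W$ refer to the profile in which $i$ is truthful. If $i\notin F(S)$, then by (F2) she gets utility $0$ with every report. So assume $i\in F(S)$.

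\textbf{IR.} Her truthful utility is $v_i(\pi_i)-p_i=W(S)-W(S-i)$, which is non-negative by (F1).

\textbf{IC.} Suppose she reports $(v_i',r_i')$ and SDA chooses $\pi'$. By (F2), her utility is
\[
v_i(\pi_i')+\sum_{j\ne i}v_j'(\pi_j')-W(S-i).
\]
Since $r_i'\subseteq r_i$, every buyer who receives an item in $\pi'$ also belongs to $F(S)$ when $i$ is truthful. Hence the first two terms sum to at most $W(S)$, and the misreport does not help.
\end{proof}

\subsection{Fairness Analysis}

\begin{theorem}\label{thm:sf}
SDA is $1$-Shapley fair, in both the homogeneous and the combinatorial setting.
\end{theorem}

\begin{proof}
Fix a truthful buyer $i$ and any reports of the others. If $i\notin S$, her utility is $0$. If $i\in F(S)$, it is $W(S)-W(S-i)$. If $i\in S\setminus F(S)$, then no path from $s$ within $S$ passes through $i$. In that case $F(S)=F(S-i)$, so her utility $0$ again equals $W(S)-W(S-i)$. Therefore
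\begin{equation}\label{eq:util}
u_i=\sum_{T\subseteq N:\ i\in T}w_{|T|}\,\big(W(T)-W(T-i)\big).
\end{equation}

Now consider $\phi_i$. We have $\MC_i^o=0$ unless $s$ precedes $i$. If $s$ precedes $i$, then the set of predecessors of $i$ is $(T-i)+s$ for a unique $T\subseteq N$ containing $i$, and $\MC_i^o=W(T)-W(T-i)$. The set $(T-i)+s$ has $|T|$ elements, so it is the set of predecessors of $i$ with probability $|T|!\,(n-|T|)!/(n+1)!=w_{|T|}$. Hence $\phi_i$ equals the right-hand side of \eqref{eq:util}.
\end{proof}

We next show that no better analysis of PDA could narrow the gap to Theorem~\ref{thm:sf}. Recall that PDA visits the agents in a uniformly random order. At buyer $i$, it maximizes welfare among the buyers reachable from $s$ through visited agents only (including $i$), subject to nobody losing an item already received. Nobody is reachable before $s$ is visited. Only $i$ receives her share of this allocation. Her truthful utility is the amount by which her arrival raises the constrained maximum.

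\begin{proposition}\label{prop:pda}
For every $k\ge1$ and every $\epsilon>\frac1{k+1}$, there is a network with $k$ homogeneous items on which PDA violates $\epsilon$-SF, however it breaks ties.
\end{proposition}

\begin{proof}
Take a path $s,a_1,\dots,a_L,b,z$ and $k$ further buyers $c_1,\dots,c_k$ adjacent only to $s$. The first $k-1$ marginal values of $b$ equal $2$. The first marginal value of $z$ is $1$, and that of each $c_j$ is $\eta\in(0,1)$. All other marginal values are $0$.

Let $P=\{a_1,\dots,a_L,b\}$, and let $\mathcal E$ be the event that $z$ comes after all of $P+s$. It has probability $\frac1{L+3}$, and $\MC_z^o\ge1-\eta$ on $\mathcal E$. Thus $\phi_z\ge\frac{1-\eta}{L+3}$. In PDA, the utility of $z$ is $0$ outside $\mathcal E$. On $\mathcal E$ it is at most $1$, because she makes no other buyer reachable.

Suppose that some $c_j$ comes after $s$ but before the last member of $P$. When $c_j$ is visited, $b$ and $z$ are unreachable. If no item has been sold yet, every optimal allocation gives $c_j$ an item, since there are enough items for all of $c_1,\dots,c_k$. So after this visit some item belongs to a buyer other than $b$ and $z$, and these two can hold at most $k-1$ items together. On $\mathcal E$, any item assigned to $z$ would then be worth more to $b$. Hence $z$ does not raise the constrained maximum, and her utility is $0$.

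It follows that $z$ has positive utility only if $\mathcal E$ occurs and either (i) $s$ comes after all the $c_j$, or (ii) some $c_j$ comes after all of $P$. In case (i), $z$ is the last of all $L+k+3$ agents and $s$ is the last of $s,c_1,\dots,c_k$. In case (ii), $z$ and $c_j$ are the last two of the $L+3$ agents in $P\cup\{z,c_j\}$. Therefore
\[
u_z\le\frac1{(L+k+3)(k+1)}+\frac{2k}{(L+3)(L+2)},
\qquad\text{so}\qquad
\frac{u_z}{\phi_z}\le\frac1{1-\eta}\Big(\frac1{k+1}+\frac{2k}{L+2}\Big).
\]
This is less than $\epsilon$ for small $\eta$ and large $L$.
\end{proof}

\subsection{Revenue Analysis}

We now compute the welfare and revenue of SDA, and show that exact fairness leaves essentially no choice about them. Call a profile \emph{tie-free} if, for every $S$ and $i$, the value $v_i(\pi_i)$ is the same in all allocations $\pi$ attaining $W(S)$.

\begin{proposition}\label{prop:rev}
SDA has expected welfare $\phi_s$ and revenue $2\phi_s-W(N)$. On profiles of depth at most $D$,
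\[
\phi_s\ge\frac{W(N)}{D+1},\qquad\text{and hence}\qquad\Rev\ge-\frac{D-1}{D+1}\,W(N).
\]
At a tie-free profile, every IC and $1$-SF mechanism gives each buyer the same expected value and the same expected payment as SDA.
\end{proposition}

\begin{proof}
In the order drawn by SDA we have $\MC_s^o=W(S)$, so the expected welfare is $\phi_s$. The revenue is the expected welfare minus the buyers' utilities, which is $\phi_s-(W(N)-\phi_s)$ by Theorem~\ref{thm:sf} and \eqref{eq:sum}.

Let $\pi^*$ attain $W(N)$. A feasible buyer $i$ lies in $F(S)$ whenever $s$ comes after the $d_i$ buyers of a fixed shortest path to $i$. This has probability $\frac1{d_i+1}\ge\frac1{D+1}$. Restricting $\pi^*$ to $F(S)$ gives $W(S)\ge\sum_{i\in F(S)}v_i(\pi_i^*)$, and taking expectations gives the bound on $\phi_s$.

For the last claim, fix a tie-free profile and a buyer $i$. For $\alpha>0$, let $g(\alpha)$ be her Shapley contribution when $v_i$ is replaced by $\alpha v_i$. Each $W(S)$ is a maximum of finitely many affine functions of $\alpha$, and those attaining the maximum at $\alpha=1$ have the same slope. So $g$ is differentiable at $1$. Let $y=\E[v_i(\pi_i)]$ at this profile in any IC and $1$-SF mechanism. A buyer with valuation $\alpha v_i$ can report $v_i$, so $g(\alpha)\ge g(1)+(\alpha-1)y$ for all $\alpha>0$. Hence $y=g'(1)$, and her expected payment is $g'(1)-g(1)$. Neither depends on the mechanism.
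\end{proof}

\section{Extension to Non-deficit Auctions}

We now give up some fairness in exchange for revenue. Fix $H\ge1$ and write $\Lambda=1+\ln H$. In the homogeneous setting, a profile is \emph{$H$-bounded} if all its nonzero marginal values lie in $[1,H]$. In the combinatorial setting, it is $H$-bounded if all its nonzero bundle values lie in $[1,H]$. Mechanisms may depend on $H$ and $n$. We still require IC, IR and fairness on \emph{all} profiles, and restrict only the revenue guarantee.

\begin{theorem}\label{thm:frontier}
Let $D\in\{1,\dots,n\}$ in the homogeneous setting, and let $D=n$ in the combinatorial setting. For $\epsilon\in(0,1]$, put
\[
\rho^*=\frac1{D+1}\Big(\frac{1-\epsilon}{\Lambda}-\epsilon(D-1)\Big).
\]
There is a universally IC and IR, $\epsilon$-SF mechanism with $\Rev\ge\rho^*\,W(N)$ on every $H$-bounded profile of depth at most $D$. No IC and $\epsilon$-SF mechanism has this guarantee with a constant larger than $\rho^*$.
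\end{theorem}

The mechanism mixes SDA with an auction whose only job is to raise money. The proof rests on two propositions. The first supplies that auction, and the second gives the matching upper bound.

\begin{proposition}\label{prop:raise}
With $D$ as in Theorem~\ref{thm:frontier}, there is a universally IC and IR mechanism such that
\begin{enumerate}
\item[(a)] $u_i\le\phi_i$ for every truthful buyer $i$ and all reports of the others, and
\item[(b)] $\Rev\ge\frac{W(N)}{(D+1)\Lambda}$ on every $H$-bounded profile of depth at most $D$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:upper}
In either setting, let $1\le D\le n$ and $\rho\in\mathbb R$. If an IC and $\epsilon$-SF mechanism has $\Rev\ge\rho\,W(N)$ on every $H$-bounded profile of depth at most $D$, then $\rho\le\rho^*$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:raise}]
In both settings we draw a reserve price $\lambda\in[1,H]$, independently of all other random choices. It equals $1$ with probability $1/\Lambda$ and has density $1/(\Lambda x)$ at each $x\in(1,H]$. Then
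\begin{equation}\label{eq:reserve}
\E\big[\lambda\cdot\mathbf 1\{\lambda\le x\}\big]=x/\Lambda\qquad\text{for all }x\in\{0\}\cup[1,H].
\end{equation}

\noindent\textbf{Homogeneous setting.}
Visit the agents in a uniformly random order $o$. When visiting buyer $i$, let $B$ be the set of buyers before her. Call her \emph{active} if $s$ precedes her and $i\in F(B+i)$. Let $\beta_1\ge\dots\ge\beta_k$ be the $k$ largest marginal values reported by the buyers in $F(B)$, all $0$ if $F(B)=\emptyset$. Thus $W(B)=\beta_1+\dots+\beta_k$. An active buyer is offered her $\ell$-th unit at the price
\[
\max\{\lambda,\ \beta_{k-\ell+1}\}.
\]
She buys units $\ell=1,2,\dots$ as long as items remain and her reported $\ell$-th marginal value is at least this price. There are no other allocations or payments. Only the reports of feasible buyers affect the outcome.

\emph{IC and IR.} By induction along $o$, the purchases made before $i$ depend only on the reports of $B$. Together with (F2), this shows that her report does not affect whether she is active, her prices, or the number of remaining items. Her prices are non-decreasing in $\ell$ and her marginal values are non-increasing. So a truthful report buys a quantity that maximizes her utility among all available quantities, including zero.

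\emph{Property (a).} An inactive buyer has utility $0\le\MC_i^o$. If a truthful active buyer buys $j$ units, her utility is at most
\[
\Big(\sum_{\ell=1}^jm_{i,\ell}+\sum_{\ell=1}^{k-j}\beta_\ell\Big)-\sum_{\ell=1}^k\beta_\ell\ \le\ W(B+i)-W(B)=\MC_i^o .
\]
The inequality holds because the bracket is the welfare of giving $j$ units to $i$ and allocating the other $k-j$ optimally in $F(B)$. Taking expectations proves (a).

\emph{Property (b).} Let $\pi^*$ attain $W(N)$ and put $k_i=|\pi_i^*|$. We claim that $m_{i,\ell}\ge\beta_{k-\ell+1}$ for every active $i$ and every $\ell\le k_i$. Otherwise the buyers in $F(B)$ have at least $k-\ell+1$ marginal values greater than $m_{i,\ell}$, while they hold at most $k-\ell$ units in $\pi^*$. Some $j\in F(B)$ then has $m_{j,k_j+1}>m_{i,\ell}\ge m_{i,k_i}$. Moving one unit from $i$ to $j$ would improve $\pi^*$, a contradiction.

Let $h_i$ be the number of $\ell\le k_i$ with $m_{i,\ell}\ge\lambda$. By the claim, each active buyer buys at least $h_i$ units unless the items run out. If they run out, then $k\ge\sum_ih_i$ units are sold. In both cases the seller collects at least $\lambda\sum_{i\text{ active}}h_i$.

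By \eqref{eq:reserve}, $\E[\lambda h_i]=v_i(\pi_i^*)/\Lambda$. Whether $i$ is active is independent of $\lambda$. A feasible buyer is active whenever she comes last among the $d_i+1$ agents of a fixed shortest path from $s$ to her, and this has probability at least $\frac1{D+1}$. Summing over the feasible buyers proves (b).

\medskip\noindent\textbf{Combinatorial setting.}
Draw one agent $i\in V$ uniformly. If she is the seller or is infeasible, nothing happens. Otherwise she is the only buyer who may trade. For $R\subseteq r_i'$ and $X\subseteq K$, let $W^R(X)$ be the maximum reported welfare from allocating items of $X$ to the buyers other than $i$ who are feasible when $r_i'$ is replaced by $R$. Define
\[
P_i(q)=\min_{R\subseteq r_i'}\big(W^R(K)-W^R(K\setminus q)\big),
\]
and offer each nonempty bundle $q$ at the price $\max\{\lambda,P_i(q)\}$. If her reported value for some nonempty bundle is at least its price, she buys a nonempty bundle that maximizes reported value minus price, with ties broken by a fixed order. Otherwise she gets and pays nothing. Again, only the reports of feasible buyers affect the outcome.

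\emph{IC and IR.} Her feasibility does not depend on her report, and the prices do not depend on $v_i'$. Every price weakly falls when $r_i'$ grows, because the minimum ranges over more sets. So a truthful report gives her the lowest prices, and her best option at those prices, including the option of not buying.

\emph{Property (a).} Suppose a truthful buyer $i$ is drawn and buys $q$, and let $R$ attain $P_i(q)$. Her utility is at most
\[
v_i(q)+W^R(K\setminus q)-W^R(K)\le W(N)-W(N-i).
\]
Indeed, the first two terms are the welfare of an allocation to feasible buyers, and $W^R(K)\ge W(N-i)$ because all of $F(N-i)$ is feasible for every $R$. In all other cases her utility is $0$. Thus $u_i\le\frac1{n+1}(W(N)-W(N-i))$. The orders in which $i$ comes last contribute exactly this amount to $\phi_i$, and the other orders contribute non-negative amounts. This proves (a).

\emph{Property (b).} Let $\pi^*$ attain $W(N)$, and suppose that the drawn agent is a buyer $i$ with $v_i(\pi_i^*)\ge\lambda$. Then $\pi_i^*\neq\emptyset$ and $i$ is feasible. Taking $R=r_i$ gives
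\[
v_i(\pi_i^*)+W^{r_i}(K\setminus\pi_i^*)\ge W(N)\ge W^{r_i}(K),
\]
so $v_i(\pi_i^*)\ge P_i(\pi_i^*)$. Hence her value for $\pi_i^*$ is at least its price. She therefore buys some bundle, possibly a different one, and pays at least $\lambda$. By \eqref{eq:reserve}, $\Rev\ge\frac1{n+1}\sum_iv_i(\pi_i^*)/\Lambda$, which is (b) with $D=n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Consider the path $s,a_1,\dots,a_{D-1},b$, with all remaining buyers isolated. Buyer $b$ values every nonempty bundle at $x>0$, and every other buyer has the zero valuation. This profile belongs to both settings, has depth $D$, and is $H$-bounded when $x\in[1,H]$. Put $\delta=\frac1{D+1}$. A coalition is worth $x$ if it contains the whole path and $0$ otherwise. So $W(N)=x$, and every agent on the path has Shapley contribution $\delta x$.

Let $u(x)$ be the truthful utility of $b$, and let $y(x)$ be the probability that she receives a nonempty bundle. Fairness and IC give
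\begin{equation}\label{eq:env}
\epsilon\delta x\le u(x)\le\delta x,\qquad u(x')\ge u(x)+(x'-x)\,y(x)\qquad\text{for all }x,x'>0.
\end{equation}
Dividing the last inequality by $x'$ and letting $x'\to\infty$ yields
\begin{equation}\label{eq:cap}
y(x)\le\delta\qquad\text{for all }x>0.
\end{equation}
Since $0\le y\le1$, the last inequality of \eqref{eq:env} also shows that $u$ is Lipschitz, and that $u'(x)=y(x)$ wherever $u$ is differentiable.

Buyer $b$ pays $xy(x)-u(x)$ in expectation. Each $a_j$ has no value for the items, so fairness requires that she be paid at least $\epsilon\delta x$ in expectation. Put $\gamma=\rho+\epsilon\delta(D-1)$. The revenue guarantee then implies
\begin{equation}\label{eq:ode}
y(x)-\frac{u(x)}x\ge\gamma\qquad\text{for all }x\in[1,H].
\end{equation}
The function $u(x)/x$ is absolutely continuous on $[1,H]$, and by \eqref{eq:ode} its derivative is at least $\gamma/x$ almost everywhere. Integrating gives
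\begin{equation}\label{eq:int}
\frac{u(H)}H\ge u(1)+\gamma\ln H\ge\epsilon\delta+\gamma\ln H .
\end{equation}
Combining \eqref{eq:cap}, \eqref{eq:ode} at $x=H$, and \eqref{eq:int}, we obtain $\delta\ge y(H)\ge\epsilon\delta+\gamma\Lambda$. Thus $\gamma\le(1-\epsilon)\delta/\Lambda$, which is the same as $\rho\le\rho^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Run SDA with probability $\epsilon$, and otherwise run the mechanism of Proposition~\ref{prop:raise}. The mixture is universally IC and IR. A truthful buyer expects exactly $\phi_i$ in the first branch and between $0$ and $\phi_i$ in the second, so the mixture is $\epsilon$-SF. On an $H$-bounded profile of depth at most $D$, Propositions~\ref{prop:rev} and~\ref{prop:raise} give
\[
\Rev\ge-\epsilon\,\frac{D-1}{D+1}\,W(N)+(1-\epsilon)\,\frac{W(N)}{(D+1)\Lambda}=\rho^*\,W(N).
\]
Proposition~\ref{prop:upper} shows that no larger constant is possible.
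\end{proof}

\begin{corollary}\label{cor:nd}
With $D$ as in Theorem~\ref{thm:frontier}, an IC, IR and $\epsilon$-SF mechanism that is non-deficit on all $H$-bounded profiles of depth at most $D$ exists if and only if
\[
\epsilon\le\frac1{1+(D-1)(1+\ln H)} .
\]
If $n\ge2$, no IC and Shapley fair mechanism is non-deficit on all profiles, even for a single item.
\end{corollary}

\begin{proof}
The displayed inequality is equivalent to $\rho^*\ge0$, so the first claim follows from Theorem~\ref{thm:frontier}. An IC and $\epsilon$-SF mechanism that is non-deficit on all profiles satisfies the hypothesis of Proposition~\ref{prop:upper} with $\rho=0$, $D=2$ and every $H$. Then $\epsilon\le1/(2+\ln H)$ for every $H$, contradicting $\epsilon>0$.
\end{proof}

\section{Discussion}

Incentive compatibility is no obstacle to exact Shapley fairness. The cost of fairness lies in welfare and revenue. By \eqref{eq:cap}, every IC and Shapley fair mechanism, however small its $\epsilon$, obtains at most a $\frac1{D+1}$ fraction of the optimal welfare on some profile of depth $D$. By Proposition~\ref{prop:rev}, SDA obtains this fraction on all such profiles. So lowering $\epsilon$ does not improve the worst-case welfare, although it does improve the worst-case revenue.

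The impossibility in Corollary~\ref{cor:nd} survives two natural changes to the model. First, suppose that buyers may receive more than their Shapley contributions. Using $y(H)\le1$ in place of \eqref{eq:cap}, non-deficit gives $\epsilon(1+(D-1)\Lambda)\le D+1$. For $D\ge2$, this still rules out every fixed $\epsilon>0$ as $H\to\infty$. Second, suppose that only $H$-bounded valuations can occur or be reported. Then \eqref{eq:int} still holds, and with $u(H)\le\delta H$ non-deficit gives $\epsilon\le1/(1+(D-1)\ln H)$. So this restriction can at best replace $1+\ln H$ by $\ln H$.

Our revenue guarantees hold in expectation. Charging each buyer her expected payment makes them hold in every realization and leaves expected utilities unchanged, but IC and IR are then guaranteed only in expectation.

For combinatorial valuations, SDA needs exact welfare maximization, and we make no claim of computational efficiency for it or for the mechanism of Proposition~\ref{prop:raise}. The latter also trades with only one buyer, which is why its guarantee depends on $n$ and not on the depth. Since Proposition~\ref{prop:upper} holds for every depth, the following question remains.
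\begin{center}
\emph{For combinatorial valuations and $1<D<n$, can the ratio $1/(1+(D-1)(1+\ln H))$\\ be achieved without a deficit on $H$-bounded profiles of depth at most $D$?}
\end{center}

\end{document}
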